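\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[lined,ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Bern}{\textup{Bern}}
\newcommand{\eps}{\varepsilon}

\title{The Privacy of Filtered DP-SGD without Adaptive Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modi, Balaji, Zhu, Kamath, and Tian recently proposed a variant of differentially private stochastic gradient descent (DP-SGD) that periodically discards its highest-scoring samples. Their main theoretical result is that this filter leaves the privacy bound of DP-SGD unchanged. Their proof combines a generalized composition theorem, a counting lemma for multisets, and a coupling of random permutations.

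We give a short direct proof. For any two neighboring datasets, one explicit randomized map turns $T$ independent real numbers into a $T$-step filtered run. Gaussian inputs produce a run on the smaller dataset, and inputs from a mixture of two Gaussians produce a run on the larger one. Privacy then follows by post-processing. The argument gives the exact worst-case guarantee for the sequence of iterates. It also accounts for the dependence of the filter on the secret minibatches, which the earlier proof does not address.
\end{abstract}

\section{Introduction}

DP-SGD \cite{ACG16} is the standard method for training models with differential privacy (DP). With Poisson sampling rate $q$ and noise multiplier $\sigma$, the privacy of one of its steps is governed by two distributions on the real line \cite{ACG16, MTZ19}:
\begin{equation}\label{eq:pair}
P := \Nor(0,\sigma^2), \qquad Q := (1-q)\,\Nor(0,\sigma^2) + q\,\Nor(1,\sigma^2).
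\end{equation}
To make DP-SGD more resistant to membership inference, Modi et al.\ \cite{MBZ26} score individual samples using the current model, and periodically discard the $k$ highest-scoring ones. One added sample can then change every later filtering decision. Nevertheless, their main theoretical result (Corollary 1, \cite{MBZ26}) states that the filtered algorithm obeys the same R\'enyi DP (RDP) bound as DP-SGD. This paper gives a simpler proof of that result.

\subsection{Motivation}

The proof in \cite{MBZ26} has three parts. Their Lemma 4 reproves adaptive RDP composition with a filter placed between the mechanisms. Their Lemma 5 shows that deleting the $k$ largest elements of two multisets does not increase their distance. Finally, deleted samples are treated as dummies, and coupled random permutations align the dummies in the two runs. These parts are added to the existing analysis of a subsampled Gaussian step on an arbitrary dataset.

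That argument also leaves one point open. The filter in their Lemma 4 is a function of the dataset and the earlier outputs. In their Algorithm 2, however, a score is refreshed only when its sample enters a minibatch, so the filter depends on the sampling coins as well. These coins cannot simply be counted among the outputs. Amplification by subsampling needs the coin of the differing sample to be secret, and after filtering, any sample may be the differing one.

\subsection{Our contributions}

We reduce the whole filtered run to the pair \eqref{eq:pair} with one construction.

\begin{itemize}
\item For any neighboring datasets, we give a randomized map that sends $P^{\otimes T}$ to the run on the smaller dataset and $Q^{\otimes T}$ to the run on the larger one (Theorem~\ref{thm:sim}). Checking it takes Bayes' rule, the addition of independent Gaussians, and a two-case observation about deleting a maximum. There is no adaptive composition, multiset counting, or permutation coupling.
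\item The result of \cite{MBZ26} follows by post-processing (Corollary~\ref{cor:main}), for both global and per-class filtering, with scores refreshed only on minibatches. So do the guarantees computed from \eqref{eq:pair} by privacy loss distribution (PLD) accounting.
\end{itemize}

Section~\ref{ssec:analysis} contains the entire proof. Section~\ref{ssec:variants} treats the other optimizers discussed in \cite{MBZ26}.

\subsection{Discussion}

\textbf{What is cited.} Theorem~\ref{thm:sim} uses no result from the privacy literature. To turn it into a numerical bound, we cite basic properties of R\'enyi divergence and the estimate of \cite{MTZ19} for the scalar pair \eqref{eq:pair}, on which \cite{MBZ26} also rely. None of these involves filtering or adaptivity.

\textbf{The closed-form bound.} Theorem 1 of \cite{MBZ26} quotes that estimate with one hypothesis omitted, and with $\sigma$ in place of $\sigma^2$ in the conclusion. The second change only weakens the bound. Without the omitted hypothesis, though, the bound can fail even for unfiltered DP-SGD, so we use the original statement. Nothing true is lost: for every $(\alpha,q,\sigma)$ at which the printed bound holds for DP-SGD, Corollary~\ref{cor:main} proves it for filtered DP-SGD. Appendix~\ref{app:tight} justifies both claims.

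\subsection{Prior work}

We know of no proof of this result other than the one in \cite{MBZ26}. Ours draws on two lines of work.

\textbf{Filtering and neighboring datasets.} The fact that rank-based deletion keeps datasets neighboring is the central observation of \cite{MBZ26}. Our Lemma~\ref{lem:nest} is its one-element case, which we prove directly. The way that the differing element moves under repeated deletions appears earlier as the ``domino effect'' in \cite{CLN23}. Filters based on individual privacy budgets, rather than ranks, were studied in \cite{FZ21}.

\textbf{Privacy via simulation.} Simulating a mechanism from a fixed pair of distributions is the method behind the optimal composition theorems \cite{KOV15, MV16}, and \cite{CLN23} analyze repeated deletions with a simulator that knows both datasets. For unfiltered DP-SGD, the pair $(P^{\otimes T},Q^{\otimes T})$ is known to be the worst case \cite{KJH20, ZDW22}. The closest argument to ours is the proof of Theorem 3.1 in \cite{CGH25}, for unfiltered balls-and-bins sampling. It embeds a scalar along a gradient $v$ and adds noise of covariance $\sigma^2(I-vv^\top)$, a device also found in \cite{ST22}, and we use the same embedding. We add two things: the differing sample may change over time, and its sampling coin is drawn from its posterior given the scalar. Posterior sampling is itself a standard device, and conditional participation probabilities are used for a different purpose in \cite{CGST24}.

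\section{Overview}

\subsection{Preliminaries}

\textbf{Privacy.} A dataset is a finite set of samples. Samples carry distinct identifiers, so their values may repeat. Two datasets are \emph{neighboring} if one is the other with one sample added. For $\alpha>1$, the R\'enyi divergence is $D_\alpha(\mu\|\nu) := \frac1{\alpha-1}\log\int \mu^\alpha\nu^{1-\alpha}$.

\begin{definition}[DP and RDP]
An algorithm $\calA$ is $(\eps,\delta)$-DP if $\Pr[\calA(\calD)\in E]\le e^\eps\Pr[\calA(\calD')\in E]+\delta$ for all events $E$ and neighboring $\calD,\calD'$. It is $(\alpha,\rho)$-RDP if $D_\alpha(\calA(\calD)\|\calA(\calD'))\le\rho$ for all neighboring $\calD,\calD'$.
\end{definition}

\begin{lemma}[\cite{vEH14, Mir17}]\label{lem:basic}
Let $\alpha>1$. For any distributions $\mu,\nu$ and randomized map $\Phi$,
\[
D_\alpha(\Phi(\mu)\|\Phi(\nu))\le D_\alpha(\mu\|\nu), \qquad D_\alpha(\mu^{\otimes T}\|\nu^{\otimes T}) = T\,D_\alpha(\mu\|\nu).
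\]
Also, $(\alpha,\rho)$-RDP implies $(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP for all $\delta\in(0,1)$.
\end{lemma}

\textbf{The scalar pair.} Fix $q\in(0,1]$ and $\sigma>0$, and let
\[
\rho_\alpha := \max\{D_\alpha(P\|Q),\, D_\alpha(Q\|P)\}.
\]
This is the RDP cost of one unfiltered step. The next statement is the bound of \cite{MTZ19} for the sampled Gaussian mechanism, specialized to a sum over the datasets $\emptyset$ and $\{1\}$.

\begin{theorem}[Theorem 11, \cite{MTZ19}]\label{thm:mtz}
Let $q\le\frac15$, $\sigma\ge4$, $\alpha>1$, and $L:=\log(1+\frac1{q(\alpha-1)})$. If
\begin{equation}\label{eq:conditions}
\alpha\le \tfrac12\sigma^2L-2\log\sigma
\qquad\text{and}\qquad
\alpha\le\frac{\frac12\sigma^2L^2-\log5-2\log\sigma}{L+\log(q\alpha)+(2\sigma^2)^{-1}},
\end{equation}
then $\rho_\alpha\le 2q^2\alpha/\sigma^2$.
\end{theorem}

\subsection{Framework}

Algorithm~\ref{alg:filtered} restates Algorithms 2 and 3 of \cite{MBZ26}. For a model $\theta\in\R^d$ and a sample $i$, let $g_\theta(i)$ be the clipped gradient divided by the clip bound $C$, so that $\|g_\theta(i)\|_2\le1$. Let $\gamma:=\eta C/(qn)$, where $\eta$ is the step size. The \emph{sample signature} $f_\theta(i)$ is any measurable real function of $\theta$ and $i$. A \emph{Poisson batch} of a set contains each element independently with probability $q$.

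To \emph{filter} a set of scored samples is to delete the $k$ highest-scoring samples of each class, or the whole class if it has fewer than $k$. Global filtering is the case of a single class. In \cite{MBZ26}, filtered samples stay in the dataset, but they have zero gradient and are never ranked again, so deleting them gives the same algorithm.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Filtered DP-SGD with Poisson sampling \cite{MBZ26}}\label{alg:filtered}
$\theta\gets\theta_0$, and $U\gets\calD$ with every score equal to $0$\;
\For{$t=1,\dots,T$}{
Independently draw a Poisson batch $B$ of $U$ and $\xi\sim\Nor(0,\sigma^2I)$\;
Rescore $B$: give each $i\in B$ the score $f_\theta(i)$\;
$\theta\gets\theta-\gamma\big(\sum_{i\in B}g_\theta(i)+\xi\big)$\;
If $m$ divides $t$, filter $U$\;
}
\Return{$\theta$}
\end{algorithm}

The \emph{trajectory} of a run is the sequence $(\theta_1,\dots,\theta_T)$ of its models after each step.

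\textbf{Conventions.} As in the usual analysis of DP-SGD, the normalizer $n$ is a public constant, common to both neighboring datasets. Ties between scores, which \cite{MBZ26} leave unspecified, are broken by a fixed order on identifiers. The proof is unchanged if a fresh random order is drawn each time we filter: use the same order for both sets below.

\section{Privacy of Filtering via Simulation}

We run the algorithm on two neighboring datasets at once, with a single shared model. The distribution of the input scalars decides which of the two runs is the real one.

\subsection{Analysis}\label{ssec:analysis}

For sets of scored samples, write $U\sqsubseteq U'$ if $U'$ consists of $U$, with the same scores, and at most one \emph{extra} sample. Filtering may change which sample is extra, but it cannot create a second one.

\begin{lemma}\label{lem:nest}
If $U\sqsubseteq U'$, then this still holds after both sets are filtered.
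\end{lemma}
\begin{proof}
Filtering repeats the operation ``delete the top sample of a given class, if there is one,'' so consider one such operation. If it deletes the extra sample from $U'$, then $U'$ becomes the old $U$, while $U$ loses at most one sample. Otherwise it deletes the same sample, or nothing, from both.
\end{proof}

\begin{theorem}[Simulation]\label{thm:sim}
Let $\calD\subset\calD'$ be neighboring. There is a randomized map $\Phi$ on $\R^T$ such that $\Phi(P^{\otimes T})$ and $\Phi(Q^{\otimes T})$ are the laws of the trajectory of Algorithm~\ref{alg:filtered} on $\calD$ and on $\calD'$, respectively.
\end{theorem}
\begin{proof}
The distribution $Q$ is the law of $\beta+\zeta$ for independent $\beta\sim\Bern(q)$ and $\zeta\sim P$. Let $\pi(x):=\Pr[\beta=1\mid\beta+\zeta=x]$.

On input $(x_1,\dots,x_T)$, the map $\Phi$ keeps one model $\theta$ and two scored sets $U\sqsubseteq U'$. These start as $\theta_0$, $\calD$, and $\calD'$, with all scores $0$. At step $t$, let $z$ be the extra sample and $v:=g_\theta(z)$. (If $U=U'$, take $v:=0$ and read $\{z\}$ as $\emptyset$.) Independently draw
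\[
\text{a Poisson batch $B$ of $U$},\qquad b\sim\Bern(\pi(x_t)),\qquad w\sim\Nor\big(0,\sigma^2(I-vv^\top)\big),
\]
where the covariance is valid because $\|v\|_2\le1$. Let $B':=B\cup\{z\}$ if $b=1$, and $B':=B$ otherwise. Rescore $B$ in $U$ and $B'$ in $U'$, and set $\theta\gets\theta-\gamma G$, where
\begin{equation}\label{eq:two_ways}
G \;:=\; \sum_{i\in B}g_\theta(i)+\underbrace{x_tv+w}_{\xi}
\;=\; \sum_{i\in B'}g_\theta(i)+\underbrace{(x_t-b)v+w}_{\xi'}.
\end{equation}
If $m$ divides $t$, filter both sets. Each common sample was rescored in both sets or in neither, so $U\sqsubseteq U'$ persists by Lemma~\ref{lem:nest}. The output of $\Phi$ is its sequence of models.

Now condition on everything before step $t$. This fixes $\theta,U,U',v$, and leaves the law of $x_t$ unchanged because the inputs are independent. If $\zeta\sim P$ is independent of $w$, then $\zeta v+w\sim\Nor(0,\sigma^2I)$, since the covariances add.
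\begin{itemize}
\item If $x_t\sim P$, then $\xi\sim\Nor(0,\sigma^2I)$ independently of $B$. By the first form of \eqref{eq:two_ways}, $(\theta,U)$ takes exactly one step of Algorithm~\ref{alg:filtered}.
\item If $x_t\sim Q$, then $(b,x_t-b)$ has the law of $(\beta,\zeta)$ by the definition of $\pi$, and is independent of $(B,w)$. So $B'$ is a Poisson batch of $U'$, and $\xi'\sim\Nor(0,\sigma^2I)$ independently of $B'$. By the second form of \eqref{eq:two_ways}, $(\theta,U')$ takes exactly one step of Algorithm~\ref{alg:filtered}.
\end{itemize}
Hence $(\theta,U)$ is a run on $\calD$ under $P^{\otimes T}$, and $(\theta,U')$ is a run on $\calD'$ under $Q^{\otimes T}$.
\end{proof}

The privacy guarantee of \cite{MBZ26} is now immediate.

\begin{corollary}\label{cor:main}
For all $\alpha>1$ and $\delta\in(0,1)$, Algorithm~\ref{alg:filtered} is $(\alpha,T\rho_\alpha)$-RDP and $(T\rho_\alpha+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP, even if its whole trajectory is released. Under the hypotheses of Theorem~\ref{thm:mtz}, $\rho_\alpha$ may be replaced by $2q^2\alpha/\sigma^2$, and hence by $2q^2\alpha/\sigma$.
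\end{corollary}
\begin{proof}
With $\Phi$ from Theorem~\ref{thm:sim}, Lemma~\ref{lem:basic} gives $D_\alpha(\Phi(P^{\otimes T})\|\Phi(Q^{\otimes T}))\le T\,D_\alpha(P\|Q)$, and likewise with $P$ and $Q$ exchanged. The remaining claims follow from Lemma~\ref{lem:basic} and Theorem~\ref{thm:mtz}.
\end{proof}

In the same way, any test between the two trajectories gives a test between $P^{\otimes T}$ and $Q^{\otimes T}$ with the same error rates. So every $(\eps,\delta)$ guarantee satisfied by that pair in both directions, including those from PLD accounting, holds for Algorithm~\ref{alg:filtered}.

\subsection{Variants of DP-SGD}\label{ssec:variants}

Modi et al.\ also explain how their analysis extends to other optimizers. We recover these extensions here. None of them is needed for Corollary~\ref{cor:main}.

\textbf{General optimizers.} When scores depend only on released outputs, Lemma~\ref{lem:nest} lets us apply ordinary composition with no modification.

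\begin{corollary}
For each $t$ and each history $h$ of earlier outputs, let $\calA_t(\cdot,h)$ be an $(\alpha,r_t)$-RDP mechanism on unordered datasets. Run these in sequence, filtering between steps by scores that depend only on the sample and the history. The resulting algorithm is $(\alpha,\sum_t r_t)$-RDP.
\end{corollary}
\begin{proof}
For fixed $h$, the surviving set $U_h(\calD)$ is a function of $\calD$. By Lemma~\ref{lem:nest}, it maps neighbors to equal or neighboring sets, so $\calD\mapsto\calA_t(U_h(\calD),h)$ is $(\alpha,r_t)$-RDP. When each step is RDP of order $\alpha$ for every fixed history, the parameters add (Proposition 1, \cite{Mir17}).
\end{proof}

The same holds when neighbors differ by a replacement and deleted samples become dummies. Indeed, apply Lemma~\ref{lem:nest} between each dataset and their intersection. The two surviving sets each extend one common set by at most one sample, so after padding they differ by at most one replacement.

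\textbf{Epoch-based sampling.} Suppose batches are drawn afresh in each of $N$ epochs, and filtering occurs between epochs. Then $z$ is fixed within an epoch, and we only change how $\Phi$ draws batches.

For shuffled batches (Algorithm 5, \cite{MBZ26}), there are $n$ positions, and we take the absent sample to leave an empty position. In each epoch, $\Phi$ places $U'$ in uniformly random distinct positions, which does the same for $U$. At the batch containing $z$, it uses \eqref{eq:two_ways} with that epoch's input scalar and $b=1$. At all other batches it takes $v=0$ and $B'=B$. The two cases of the proof apply with $Q$ replaced by $\Nor(1,\sigma^2)$, giving the usual $(\alpha,\frac{N\alpha}{2\sigma^2})$-RDP bound.

For balls-and-bins sampling \cite{CGH25}, each sample independently joins a uniformly random one of $M$ batches. In each epoch, $\Phi$ assigns $U$ to batches in this way, and reads the coordinates of an input $x\in\R^M$ in turn. This input has the law of either $\zeta$ or $e_J+\zeta$, where now $\zeta\sim\Nor(0,\sigma^2I_M)$ and $e_J$ is an independent, uniformly random standard basis vector. The map assigns $z$ to a batch drawn from the law of $J$ given $e_J+\zeta=x$. That choice does not affect $(\theta,U)$ within the epoch and can be postponed to its end, so the first case of the proof is unchanged. The second case holds conditionally on $J$, with $b=1$ exactly at batch $J$. Thus the filtered run is a post-processing of $N$ independent copies of the pair that \cite{CGH25} obtain without filtering.

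\begin{thebibliography}{CGST24}

\bibitem[ACG$^+$16]{ACG16}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \emph{CCS}, 2016.

\bibitem[CGH$^+$25]{CGH25}
L.~Chua, B.~Ghazi, C.~Harrison, E.~Leeman, P.~Kamath, R.~Kumar, P.~Manurangsi, A.~Sinha, and C.~Zhang.
Balls-and-bins sampling for DP-SGD. In \emph{AISTATS}, 2025. arXiv:2412.16802.

\bibitem[CGST24]{CGST24}
C.~A. Choquette-Choo, A.~Ganesh, T.~Steinke, and A.~Thakurta.
Privacy amplification for matrix mechanisms. In \emph{ICLR}, 2024. arXiv:2310.15526.

\bibitem[CLN$^+$23]{CLN23}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer.
\~Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023. arXiv:2211.06387.

\bibitem[FZ21]{FZ21}
V.~Feldman and T.~Zrnic.
Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.

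\bibitem[KJH20]{KJH20}
A.~Koskela, J.~J\"alk\"o, and A.~Honkela.
Computing tight differential privacy guarantees using FFT. In \emph{AISTATS}, 2020.

\bibitem[KOV15]{KOV15}
P.~Kairouz, S.~Oh, and P.~Viswanath.
The composition theorem for differential privacy. In \emph{ICML}, 2015.

\bibitem[MBZ$^+$26]{MBZ26}
S.~Modi, S.~Balaji, Y.~Zhu, G.~Kamath, and K.~Tian.
Revisiting the provable-auditable privacy gap of DP-SGD. arXiv:2608.28934, 2026.

\bibitem[Mir17]{Mir17}
I.~Mironov.
R\'enyi differential privacy. In \emph{CSF}, 2017.

\bibitem[MTZ19]{MTZ19}
I.~Mironov, K.~Talwar, and L.~Zhang.
R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

\bibitem[MV16]{MV16}
J.~Murtagh and S.~Vadhan.
The complexity of computing the optimal composition of differential privacy. In \emph{TCC}, 2016.

\bibitem[ST22]{ST22}
A.~Smith and A.~Thakurta.
Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.

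\bibitem[vEH14]{vEH14}
T.~van Erven and P.~Harremo\"es.
R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60(7):3797--3820, 2014.

\bibitem[ZDW22]{ZDW22}
Y.~Zhu, J.~Dong, and Y.-X. Wang.
Optimal accounting of differential privacy via characteristic function. In \emph{AISTATS}, 2022. arXiv:2106.08567.

\end{thebibliography}

\appendix

\section{Tightness and the Closed-Form Bound}\label{app:tight}

\textbf{Tightness.} Take $d=1$, a single class, and $f\equiv0$. Let $\calD$ consist of $kT$ samples with loss $0$. Let $\calD'$ add a sample with loss $C\theta$ that is ranked last under ties, so that it is never filtered. The increments $(\theta_{t-1}-\theta_t)/\gamma$ then have joint law $P^{\otimes T}$ on $\calD$ and $Q^{\otimes T}$ on $\calD'$, with or without the filter. Hence the trajectory attains the bound $T\rho_\alpha$ in Corollary~\ref{cor:main}.

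In particular, suppose unfiltered DP-SGD is $(\alpha,Tr)$-RDP for all losses and all $T$. The case $T=1$ gives $r\ge\rho_\alpha$, so Algorithm~\ref{alg:filtered} is $(\alpha,Tr)$-RDP as well.

\textbf{The omitted hypothesis.} Theorem 1 of \cite{MBZ26} keeps only the second condition in \eqref{eq:conditions}. Consider the example above with $T=1$, $q=10^{-6}$, $\sigma=5$, and $\alpha=1000$. Here $L>6.9$, so the numerator in that condition exceeds $590$. The denominator is $\log(q\alpha+\frac{\alpha}{\alpha-1})+\frac1{50}<0.023$, so the condition holds. However, $Q\ge q\,\Nor(1,\sigma^2)$ pointwise, which gives $\int Q^\alpha P^{1-\alpha}\ge q^\alpha\exp(\frac{\alpha(\alpha-1)}{2\sigma^2})$. Therefore
\[
\rho_\alpha\;\ge\;\frac{\alpha}{2\sigma^2}-\frac{\alpha}{\alpha-1}\log\frac1q\;>\;6,
\]
while $2q^2\alpha/\sigma=4\cdot10^{-10}$. So the first condition in \eqref{eq:conditions} cannot simply be dropped, whether or not the algorithm filters.

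\end{document}
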